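# The Cost of Rewriting a Split Problem for Pseudocontractions as a Single Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonexpansive operators, the split common fixed point problem is the fixed point problem of a single nonexpansive operator, each value of which costs two evaluations of the data. We ask whether the same is true for $L$-Lipschitzian pseudocontractions with $L>1$. We consider deterministic procedures that produce, on a ball of radius $R$ meeting the solution set, a uniformly Lipschitzian pseudocontraction that fixes the solutions and whose residual uniformly controls that of the split problem. When the linear operator is not compact, every such procedure needs, in the worst case, order $R^2/r^2$ evaluations to compute one value at a point of residual at least $r$, for small $r$. No span, continuity or measurability condition is imposed on the procedure. An explicit nonexpansive operator attains this order.

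## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator.

**Problem 1** (split common fixed point problem). Given $S:H_1\to H_1$ and $T:H_2\to H_2$, find a point of
$$\Gamma=\{x\in\operatorname{Fix}(S):Ax\in\operatorname{Fix}(T)\}.$$

We assume $\Gamma\ne\emptyset$ and measure the error at $x$ by the residual
$$\rho(x)=\big(\|x-Sx\|^2+\|Ax-TAx\|^2\big)^{1/2}.$$

For metric projections, this is the split feasibility problem of Censor and Elfving [1]. Extending Byrne's algorithm [2], Censor and Segal [3] iterated the operator
$$S\big(I-\lambda A^*(I-T)A\big)\tag{1}$$
for directed $S$ and $T$, and Moudafi [4] treated demicontractive operators. If $S,T$ are nonexpansive and $0<\lambda\|A\|^2<1$, then (1) is nonexpansive with fixed point set $\Gamma$. Thus Problem 1 is an ordinary fixed point problem in the same class.

Yao, Rafiq, Kang and Zhu [5] solved Problem 1 for Lipschitzian pseudocontractions. They replaced $T$ by the Ishikawa operator [6]
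$$(1-\tau)I+\tau T\big((1-\sigma)I+\sigma T\big),\tag{2}$$
treated $S$ likewise, and added shrinking projections. Their estimates compare a point with a solution, and never two arbitrary points. The reduction therefore leaves the class of pseudocontractions, which raises the following question.

**Problem 2.** For Lipschitzian pseudocontractions $S$ and $T$, is $\Gamma$ the fixed point set of a single Lipschitzian pseudocontraction $U$ that can be computed from finitely many values of $S$ and $T$? If so, how many values are needed?

If $T$ is nonexpansive, one may take $U=S-A^*(I-T)A$. Indeed, if $Ux=x$ and $p\in\Gamma$, then
$$0=\langle x-Ux,x-p\rangle\ge\tfrac12\|Ax-TAx\|^2,$$
and then $Sx=x$ as well. In general this formula fails. For $A=I$, $S=I-J$ and $T=I+J$, with $J$ linear and skew, it gives $U=I$. One can instead insert the resolvents $(2I-S)^{-1}$ and $(2I-T)^{-1}$ into (1), since they are nonexpansive [7], but evaluating them requires an infinite iteration.

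The closest results we know concern fixed formulas for one operator. Gorbunov, Loizou and Gidel [8, Theorem 3.2] proved that the extragradient operator, which is (2) in other notation, need not be nonexpansive. Dahlquist and Jeltsch [9] and Sanz-Serna and Zygalakis [10] studied which Runge–Kutta formulas are nonexpansive for cocoercive and convex gradient fields. None of these results excludes some other formula or an adaptive procedure, and none addresses a pseudocontractive $U$.

In this paper we answer Problem 2 for all deterministic procedures that meet the uniformity conditions of Definition 4. Let $A$ be noncompact and $L>1$. On a ball of radius $R$, the optimal number of evaluations at residual at least $r$ has order $R^2/r^2$ as $r\to0$ (Theorems 10 and 11). In particular, no formula of bounded length exists. The order is the same whether $U$ is required to be pseudocontractive or nonexpansive. On the whole space, the number of evaluations cannot be bounded in terms of $\|x\|$ and $\rho(x)$.

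The main result is the lower bound. Its proof extracts a linear scheme from an arbitrary procedure and proves a Harnack-type inequality for that scheme. We borrow the use of Gram matrices from performance estimation [11] and the use of random embeddings from oracle complexity [12]. The upper bound uses repeated Euler steps, as in [9, 10], and an anchoring step in the spirit of Halpern [13].

## 2. Definitions and Lemmas

Write $\mathbb B_R$ for the closed ball of radius $R$ about $0$ in $H_1$. A Euclidean space is a finite-dimensional real Hilbert space.

**Definition 3.** A map $F$ is *$\alpha$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y$, and *monotone* if this holds with $\alpha=0$. A map $T$ is a *pseudocontraction* if $I-T$ is monotone.

If $F$ is monotone and $\ell$-Lipschitzian, then $I-F$ is a $\sqrt{1+\ell^2}$-Lipschitzian pseudocontraction. We verify monotonicity and Lipschitz bounds locally and integrate along segments.

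**Definition 4.** Fix $A$, $L$ and $R$. A *procedure* receives a point $x$, evaluates $S$ and $T$ at finitely many points, and returns a vector $Ux\in H_1$. Each step is an arbitrary function of $x$ and the answers received so far. Nothing is stored between inputs, and $A$ may be used freely.

The procedure is a *reformulation on $\mathbb B_R$* if there are a constant $K$ and a nondecreasing function $\phi:(0,\infty)\to(0,\infty)$ such that, for all $L$-Lipschitzian pseudocontractions $S,T$ with $\Gamma\cap\mathbb B_R\neq\emptyset$:

- (a) $U$ is a $K$-Lipschitzian pseudocontraction on $\mathbb B_R$;
- (b) $Ux=x$ for $x\in\Gamma\cap\mathbb B_R$;
- (c) $\|x-Ux\|\ge\phi(\rho(x))$ for $x\in\mathbb B_R\setminus\Gamma$.

Its *cost* $N(r)$ is the supremum of the number of evaluations over all such pairs and all $x\in\mathbb B_R$ with $\rho(x)\ge r$.

Condition (c) says that approximate fixed points of $U$ are approximate solutions. It is the counterpart of inequality (49) in [5], and $\phi$ may be as small as one likes.

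**Lemma 5.** *Let $F$ be monotone and nonexpansive on a Hilbert space, and put $E_m=(I-F/m)^m$. Then $E_m$ is $(1+1/m)$-Lipschitzian, and*
$$\|y-E_my-Fy\|\le\tfrac12\|Fy\|,\qquad \|E_my-E_{2m}y\|\le\frac{\|Fy\|}{3m}.$$

*Proof.* The map $I-F/m$ is $e^{1/(2m^2)}$-Lipschitzian, and $e^{1/(2m)}\le1+1/m$. This proves the first assertion.

Put $y_j=(I-F/m)^jy$. Then $\|Fy_j\|=m\|y_{j+1}-y_j\|\le e^{j/(2m^2)}\|Fy\|$, and so
$$\|y-E_my-Fy\|\le\frac1m\sum_{j<m}\|y_j-y\|\le\frac{m-1}{2m}e^{1/(2m)}\|Fy\|\le\tfrac12\|Fy\|.$$

The map $M=(I-F/(2m))^2$ is also $e^{1/(2m^2)}$-Lipschitzian, and $\|My_j-y_{j+1}\|\le\|Fy_j\|/(4m^2)$. Telescoping gives
$$\|M^my-y_m\|\le e^{(m-1)/(2m^2)}\frac{\|Fy\|}{4m}\le\frac{\|Fy\|}{3m}.\qquad\square$$

**Lemma 6.** *Consider maps of a Euclidean space into itself.*

*(i) Given $\beta,\eta,\varepsilon>0$, there is $\delta\in(0,\eta)$ with the following property. Let $f,f'$ be $\alpha$-strongly monotone and $\beta$-Lipschitzian, with $f(q)=f'(q)$. Then some $(\alpha-\varepsilon)$-strongly monotone, $(\beta+\varepsilon)$-Lipschitzian map equals $f'$ for $\|z-q\|\le\delta$ and equals $f$ for $\|z-q\|\ge\eta$.*

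*(ii) Let $f$ be strongly monotone and $\frac32$-Lipschitzian, and let $Q$ be a finite set. Then some monotone $\frac74$-Lipschitzian map is constant, with value $f(q)$, near each $q\in Q$.*

*Proof.* (i) Take $\chi f'+(1-\chi)f$, where $\chi$ decreases from $1$ to $0$ on $\delta\le\|z-q\|\le\eta$ as an affine function of $\ln\|z-q\|$. The variation of $\chi$ contributes at most $2\beta/\ln(\eta/\delta)$ to the derivative. This is at most $\varepsilon$ for small $\delta$.

(ii) Let $\alpha\in(0,\frac14]$ be a modulus of strong monotonicity of $f$. Apply (i), with $\varepsilon=\alpha$, in disjoint balls to make the map equal to $f(q)+\alpha(z-q)$ for $\|z-q\|\le\delta$. On that ball replace it by $f(q)+2\alpha(z-P_qz)$, where $P_q$ projects onto the ball of radius $\delta/2$ about $q$. The two expressions agree for $\|z-q\|=\delta$. The second is monotone, $2\alpha$-Lipschitzian and constant near $q$. $\square$

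**Definition 7.** An *$n$-stage scheme* is a list of real numbers $\mu$, $b_i$, $c_i$, $a_{il}$ with $1\le l<i\le n$ for the last family and $1\le i\le n$ for the others. For linear operators $D=(D_1,\dots,D_n)$ on a Euclidean space, it defines a linear operator $\Psi(D)$ by
$$v_i=c_iv+\sum_{l<i}a_{il}k_l,\qquad k_i=D_iv_i,\qquad \Psi(D)v=\mu v+\sum_ib_ik_i.\tag{3}$$
The scheme is *$K$-admissible* if $\Psi(D)$ is monotone and $\|\Psi(D)\|\le K$ whenever all $D_i$ are monotone and of norm at most $1$.

**Lemma 8.** *A $K$-admissible scheme has $0\le\mu\le K$ and the following properties.*

*(i) If all $D_i,D_i'$ are monotone and of norm at most $1$, then $\|\Psi(D)-\Psi(D')\|\le2K\sum_i\|D_i-D_i'\|$.*

*(ii) If all $D_i$ are skew, $\|D_i\|\le\omega\le1$ and $\|w\|=1$, then $0\le\langle\Psi(D)w,w\rangle\le2^n\mu$. If also $12n\omega^2\le1$, then*
$$\langle\Psi(D)w,w\rangle\le2\mu.\tag{4}$$

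*Proof.* We have $\Psi(0)=\mu I$, and $\Psi$ is affine in each $D_i$ separately.

(i) Fix all variables except $D_i$. The resulting affine map is bounded by $K$ on the ball $\|D_i-I/2\|\le1/2$, so its linear part has norm at most $2K$. Now change one variable at a time.

(ii) The $2^n$ numbers $\langle\Psi(\pm D_1,\dots,\pm D_n)w,w\rangle$ are nonnegative and have mean $\mu$. This gives the first assertion.

For (4), let $v_i,k_i$ be given by (3) with $v=w$. For $\xi\in\mathbb R^{n+1}$ put $\xi'=\sum_{i\ge1}\xi_ik_i$ and
$$\mathcal Q(\xi)=2\xi_0^2+6n\sum_{i\ge1}\xi_i^2\|k_i\|^2-\|\xi_0w+\xi'\|^2.$$
By the Cauchy–Schwarz inequality,
$$n\sum_{i\ge1}\xi_i^2\|k_i\|^2\ge\|\xi'\|^2,\qquad \|\xi_0w+\xi'\|^2\le\tfrac23\big(2\xi_0^2+6\|\xi'\|^2\big).$$
Therefore
$$\mathcal Q(\xi)\ge\tfrac12\|\xi_0w+\xi'\|^2.\tag{5}$$

Hence there are vectors $\hat w,\hat k_i$ with $\mathcal Q(\xi)=\|\xi_0\hat w+\sum\xi_i\hat k_i\|^2$. Their Gram matrix has the off-diagonal entries of that of $w,k_1,\dots,k_n$, with signs reversed. Also $\|\hat w\|=1$ and $\|\hat k_i\|^2\le6n\|k_i\|^2$.

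Put $\hat v_i=c_i\hat w+\sum_{l<i}a_{il}\hat k_l$. Since $\hat k_i$ does not occur in this sum, and by (5),
$$\langle\hat k_i,\hat v_i\rangle=-\langle k_i,v_i\rangle=0,\qquad \|\hat k_i\|^2\le6n\omega^2\|v_i\|^2\le12n\omega^2\|\hat v_i\|^2\le\|\hat v_i\|^2.$$
So $\hat k_i=\hat D_i\hat v_i$ for a skew $\hat D_i$ of norm at most $1$. Admissibility now gives
$$0\le\langle\Psi(\hat D)\hat w,\hat w\rangle=\mu-\sum_ib_i\langle k_i,w\rangle=2\mu-\langle\Psi(D)w,w\rangle.\qquad\square$$

## 3. Main Results

Let $S,T$ be $L$-Lipschitzian pseudocontractions with $\Gamma\cap\mathbb B_R\ne\emptyset$. We first construct a reformulation and then show that the order of its cost is optimal for noncompact $A$ and $L>1$.

Put $a=\sqrt{1+\|A\|^2}$ and $\mathcal Ax=(x,Ax)/a$, so that $\|\mathcal A\|\le1$. The map
$$F(y_1,y_2)=\frac{\big(ay_1-S(ay_1),\ ay_2-T(ay_2)\big)}{(1+L)a}$$
is monotone and nonexpansive on $H_1\times H_2$. For $\lambda=2^{-k}$, $k\ge0$, let $E^\lambda=E_{2^k}$. Define $E^\lambda$ for the other $\lambda\in(0,1]$ by linear interpolation, and let $E^0=I$.

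**Algorithm 9.** Given $x\in H_1$, compute
$$\begin{aligned}
r(x)&=\|F\mathcal Ax\|=\frac{\rho(x)}{(1+L)a},\qquad \lambda(x)=\min\Big\{1,\frac{r(x)^2}{200R^2}\Big\},\\
g(x)&=\tfrac12\big(\mathcal Ax-E^{\lambda(x)}\mathcal Ax\big),\\
Ux&=\exp\Big(-\frac{\|g(x)\|^2}{4R^2}\Big)\operatorname{proj}_{\mathbb B_R}\big(x-\mathcal A^*g(x)\big).
\end{aligned}$$

**Theorem 10.** *The operator $U$ is nonexpansive and $\operatorname{Fix}(U)=\Gamma\cap\mathbb B_R$. Algorithm 9 is a reformulation on $\mathbb B_R$, and*
$$N(r)\le\max\Big\{2,\ 1200\,(1+L)^2(1+\|A\|^2)\frac{R^2}{r^2}\Big\}.$$

*Proof.* By Lemma 5, $E^\lambda$ is $(1+\lambda)$-Lipschitzian, $\|g(x)\|\ge r(x)/4$, and
$$\|E^\lambda y-E^{\lambda'}y\|\le\tfrac23\|Fy\|\,|\lambda-\lambda'|\qquad(\lambda,\lambda'>0).$$

Put $Vx=E^{\lambda(x)}\mathcal Ax$ and $h(x)=x-\mathcal A^*g(x)$. Fix $x$, write $\lambda=\lambda(x)$, and let $\Delta$ denote the increment from $x$ to $x+v$ as $v\to0$. If $r(x)>0$, then $|\Delta\lambda|\le(2\lambda/r(x)+o(1))\|\mathcal Av\|$, and hence
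$$\|\Delta V\|\le(1+3\lambda+o(1))\|\mathcal Av\|.$$
This also holds if $r(x)=0$, since every $E^{\lambda'}$ then fixes $\mathcal Ax$. Using $\Delta V=\mathcal Av-2\Delta g$, we get
$$\|\Delta h\|^2+\|\Delta g\|^2\le\|v\|^2+\tfrac12\big(\|\Delta V\|^2-\|\mathcal Av\|^2\big)\le(e^{3\lambda}+o(1))\|v\|^2.$$

With $\theta=\|g(x)\|^2/(4R^2)\ge r(x)^2/(64R^2)$, we have
$$\|\Delta U\|\le e^{-\theta}\big(\|\Delta h\|+\sqrt\theta\,\|\Delta g\|\big)+o(\|v\|).$$
Consequently,
$$\limsup_{v\to0}\frac{\|\Delta U\|^2}{\|v\|^2}\le e^{-2\theta}(1+\theta)e^{3\lambda}\le e^{3\lambda-\theta}\le\exp\Big(-\frac{r(x)^2}{1600R^2}\Big).\tag{6}$$
So $U$ is nonexpansive. It takes values in $\mathbb B_R$ and fixes every $p\in\Gamma\cap\mathbb B_R$.

The function $r(\cdot)$ is $1$-Lipschitzian and vanishes at such a $p$. Hence the segment from $x$ to $p$ has an initial piece of length $r(x)/2$ on which $r(\cdot)\ge r(x)/2$. Integrating (6) along the segment gives
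$$\|x-Ux\|\ge\|x-p\|-\|Ux-p\|\ge\frac{r(x)}2\Big(1-\exp\Big(-\frac{r(x)^2}{12800R^2}\Big)\Big).$$
This proves (c) and identifies $\operatorname{Fix}(U)$.

If $\lambda\in\{0,1\}$, one value of $F$ suffices. Otherwise $1/(2m)\le\lambda<1/m$ for a power $m$ of $2$, and $3m\le600R^2/r(x)^2$ values suffice. Each value of $F$ costs two evaluations. $\square$

Now let $L>1$ and $\ell=\sqrt{L^2-1}$, and suppose that $A$ is not compact. Choose $\sigma>0$ such that the spectral subspace $H$ of $A^*A$ for $[\sigma^2,\infty)$ is infinite-dimensional. Put $\gamma=\min\{1,\sigma^2/\|A\|\}$. For $A=I$ one may take $\gamma=1$.

**Theorem 11.** *Let $L>1$ and let $A$ be noncompact.*

*(A) Every reformulation on $\mathbb B_R$ satisfies*
$$N(r)\ge10^{-5}\,\gamma^2(L^2-1)\frac{R^2}{r^2}\qquad\text{for }0<r\le\frac{\gamma\ell R}{160}.$$

*(B) If one procedure is a reformulation on every ball $\mathbb B_R$, then its number of evaluations is unbounded over the pairs and inputs with $0\in\Gamma$, $\|x\|\le2$ and $\rho(x)\ge\gamma\ell/32$.*

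*Proof.* Let $0<\omega\le\frac12$ and let $s\ge0$ be an integer. Put $\kappa=2$ if $12s\omega^2\le1$, and $\kappa=2^s$ otherwise. We prove the following claim.

> If $R\ge\kappa+3$, no reformulation on $\mathbb B_R$ makes at most $s$ evaluations whenever $0\in\Gamma$, $\|x\|\le2$ and $\rho(x)\ge\gamma\ell\omega/16$.

Taking $\omega=\frac12$ gives (B). For (A), rescale both spaces so that the radius becomes $5$, and take $\omega=80r/(\gamma\ell R)$. The claim gives $N(r)>1/(12\omega^2)=\gamma^2\ell^2R^2/(76800r^2)$.

Suppose that the claim fails. The argument has five steps:

- (i) we pass to pairs of monotone maps and bounded queries;
- (ii) we extract finitely many model runs, each described by a scheme;
- (iii) we realize model runs by actual pairs of maps;
- (iv) we show that each scheme is admissible;
- (v) we derive a contradiction from Lemma 8.

*Proof of (i).* Let $P$ be the projection onto $H$, and let $C=(A^*A|_H)^{-1}PA^*$. Then $CA=P$, $\|C\|\le1/\sigma$, and $\|C^*y\|\ge\|y\|/\|A\|$ for $y\in H$.

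Let $\mathcal M$ be the set of monotone $2$-Lipschitzian maps $H\to H$ that vanish at $0$. For $F\in\mathcal M$ put
$$\bar Fz=\tfrac18\chi(z)Fz+\tfrac12\big(z-\operatorname{proj}_{\mathbb B_R}z\big),$$
where $\chi(z)$ is $1-\ln(\|z\|/2R)$ truncated to $[0,1]$. The variation of $\chi$ contributes at most $\frac14$ to the derivative, and only where $\|z\|\ge2R$. In that region the last term is locally $\frac14$-strongly monotone. Hence $\bar F$ is monotone and nonexpansive. It equals $F/8$ on $\mathbb B_R\cap H$, and it does not depend on $F$ for $\|z\|\ge6R$.

For $F_1,F_2\in\mathcal M$, the maps
$$S=I-\ell\bar F_1P,\qquad T=I-\ell\sigma^2C^*\bar F_2C$$
are $L$-Lipschitzian pseudocontractions with $0\in\Gamma$. Put $G=I-U$ on $\mathbb B_R$. After increasing $K$ by $1$, we have the following, with $\phi_0=\phi(\gamma\ell\omega/16)$.

- (G1) $G$ is monotone and $K$-Lipschitzian, and $Gx=0$ whenever $F_1Px=F_2Px=0$.
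- (G2) If $x\in H$, $\|x\|\le2$ and $\|F_1x\|^2+\|F_2x\|^2\ge\omega^2/4$, then at most $s$ evaluations are made and $\|Gx\|\ge\phi_0$.

We now regard the procedure as querying $F_1,F_2$ at points of norm at most $6R$ and returning $Gx$. We shall feed it arbitrary inputs and answers. To allow this, we make it return $0$ as soon as its next step would be undefined, be an $(s+1)$st evaluation, or return a vector of norm greater than $2K$. The runs covered by (G2) are unchanged.

An *action* consists of a label in $\{1,2,\mathrm{stop}\}$ and a vector, which is the queried point or the output. These vectors are uniformly bounded.

*Proof of (ii).* For each $d$, identify $\mathbb R^d$ with a subspace of $H$. A *Gaussian map* $W$ from a fixed Euclidean space to $\mathbb R^d$ has independent $N(0,1/d)$ entries. As $d\to\infty$, we have in probability
$$W^*W\to I,\qquad \operatorname{proj}_{X^\perp}W^*z\to0,\tag{7}$$
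whenever $X$ is a fixed subspace and $z$ is a uniformly bounded function of $W|_X$. The second limit holds because $W|_{X^\perp}$ is independent of $z$.

Let $[\,\cdot\,]$ denote coordinatewise rounding to $d^{-1}\mathbb Z^d$, whose error is at most $d^{-1/2}$. The procedure will see only rounded vectors, which take countably many values. Its actions are therefore measurable.

Fix $0<\nu<\omega/24$ and a $\nu$-net $w_1,\dots,w_m$ of the unit sphere of $\mathbb R^3$. Put
$$M=m(s+1),\qquad Y'=\mathbb R^3\oplus\mathbb R^M,\qquad Y=\mathbb Re_0\oplus Y',$$
where $e_0$ is a unit vector. Let $\Pi$ be the projection onto $e_0^\perp$. A *fresh vector* is a coordinate vector of $\mathbb R^M$ not used before. For $j=1,2$, let $J_jw=e_j\times w$ on $\mathbb R^3$, extended by zero to $Y'$. These maps are skew, and
$$\|J_1w\|^2+\|J_2w\|^2\ge\|w\|^2\qquad(w\in\mathbb R^3).$$

Let $W:Y\to\mathbb R^d$ be Gaussian. We construct $m$ runs in turn, together with maps $f_j:Y'\to Y'$ and finite sets $Q_j\subset Y'$. Initially $f_j=\omega J_j+\nu I$ and $Q_j=\{0\}$. The $k$th run has input $[Wx^k]$, where $x^k=e_0+w_k+\nu u$ and $u$ is fresh.

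We record the actions of all runs in one deterministic list of pairs (label, $q$), with $q\in Y$. The actions are *$\varepsilon$-accurate* if they have the listed labels and their vectors $z$ satisfy $\|W^*z-q\|<\varepsilon$. The list is *frequent* if, for every $\varepsilon>0$, the probability of this event does not tend to $0$ as $d\to\infty$.

The empty list is frequent. A frequent list can be extended by an entry for the next action so as to remain frequent. Otherwise finitely many neighborhoods, each with vanishing probability, would cover the compact set of possible entries on the event $\|W\|\le2$, and the original list would not be frequent.

Choose such an extension. By (7), its vector $q$ lies in the span of the model vectors fed so far *in the current run*. If the label is stop, put $y^k=q$ and begin the next run. If the label is $j$, do the following.

1. If $\Pi q\notin Q_j$, call the query *new*. Add to $f_j$ the map $\zeta\mapsto\frac{\nu}{2M}\operatorname{dist}(\zeta,Q_j)\,u$, with $u$ fresh, and then add $\Pi q$ to $Q_j$.
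2. In either case, feed the answer $[Wf_j(\Pi q)]$.

Later additions do not change earlier answers. At the end,
$$f_j=\omega J_j+\nu I+p_j,\qquad p_j(0)=0,\qquad p_j\text{ is }\tfrac\nu2\text{-Lipschitzian}.\tag{8}$$
Thus $f_j$ is nonexpansive and $\frac\nu2$-strongly monotone. Since $\|f_j(\Pi x^k)-\omega J_jw_k\|\le4\nu$, we also have
$$\|f_1(\Pi x^k)\|^2+\|f_2(\Pi x^k)\|^2>\omega^2/4.\tag{9}$$

The vectors $\Pi x^k$ and the model answers to the new queries of all runs are linearly independent, because each contains a fresh vector. In particular, a query that is not new is either $0$ or a repetition within the same run.

Consider one run, with input $x$ and output $y$. Let $q_1,\dots,q_n$, $n\le s$, be its new queries, with labels $j_i$ and answers $g_i=f_{j_i}(\Pi q_i)$. We can write
$$q_i=c_ix+\sum_{l<i}a_{il}g_l,\qquad y=\mu x+\sum_ib_ig_i.\tag{10}$$
These coefficients form the scheme of the run.

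*Proof of (iii).* Let $Z$ be a Euclidean space containing $e_0$, and let $W:Z\to\mathbb R^d$ be Gaussian. A *copy* consists of one of the runs and a linear isometry $O:Y\to Z$ with $Oe_0=e_0$. We execute a copy by using the Gaussian map $WO$ in (ii). Suppose that finitely many copies satisfy the following conditions.

- (α) All their vectors $Ox$, $Og_i$, taken together, are linearly independent.
- (β) For each $\varepsilon>0$, the probability that all copies are $\varepsilon$-accurate does not tend to $0$.
- (γ) There are strongly monotone $\frac32$-Lipschitzian self-maps $h_1,h_2$ of $Z\cap e_0^\perp$, vanishing at $0$, such that every copy has $h_{j_i}(O\Pi q_i)=Og_i$ and $\sum_j\|h_j(O\Pi x)\|^2>\omega^2/4$.

We show that, for every $\varepsilon>0$, there is a monotone $2K$-Lipschitzian map $\hat G$ from the ball of radius $R-1$ in $Z$ to $Z$ that vanishes on the multiples of $e_0$ and satisfies, for every copy,
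$$\|\hat G(Ox)-Oy\|\le\varepsilon,\qquad\|\hat G(Ox)\|\ge\phi_0/3.\tag{11}$$

Lemma 6(ii) gives monotone $\frac74$-Lipschitzian maps $\tilde h_j$ that are constant, with the values of $h_j$, near $0$ and near all the points $O\Pi q_i$ and $O\Pi x$. Extend the vectors in (α) to a basis of $Z$. Define a linear map $\tilde W$ by $\tilde Wb=[Wb]$ on this basis, so that $\|\tilde W-W\|\to0$.

Let $\varepsilon'>0$. By (β) and (7), there are a dimension $d$ and an outcome for which all labels are as listed and
$$\|\tilde W^*\tilde W-I\|<\varepsilon',\qquad\|\tilde W^*z-Oq\|<\varepsilon'$$
for every action $z$ of every copy, $q$ being its listed vector. Put
$$F_j=\tilde W\,\tilde h_j\,\Pi\,\tilde W^*.$$

For small $\varepsilon'$, these maps belong to $\mathcal M$. Since the $\tilde h_j$ are locally constant at the listed points, every answer fed to the procedure is *exactly* the value of $F_j$ at the queried point. The inputs $\tilde WOx$ satisfy the hypotheses of (G2). So all copies are true runs for this one pair.

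Set $\hat G=\tilde W^*G\tilde W$. For small $\varepsilon'$, it is monotone and $2K$-Lipschitzian and satisfies the first inequality in (11). It vanishes at $\tau e_0$ for $|\tau|\le R-1$, because $\Pi\tilde W^*\tilde W(\tau e_0)$ lies in the neighborhood of $0$ where both $\tilde h_j$ vanish.

Finally, let $o$ be the component of $G(\tilde WOx)$ in $\ker\tilde W^*$. If $o\ne0$, then $G$ vanishes at $Ro/\|o\|$ by (G1). Monotonicity gives
$$R\|o\|\le\langle\hat G(Ox),Ox\rangle\le2\|\hat G(Ox)\|.$$
The component orthogonal to $\ker\tilde W^*$ has norm at most $2\|\hat G(Ox)\|$. Thus $\phi_0\le3\|\hat G(Ox)\|$ by (G2), and (11) follows.

*Proof of (iv).* We show that the scheme (10) is $2K$-admissible. Let $D_i$ and $v$ be given on a Euclidean space $\mathbb V$, which we may enlarge so that $\dim\mathbb V>n$.

By continuity, we may assume that each $D_i$ is strongly monotone with $\|D_i\|<1$. We may also assume that $v,k_1,\dots,k_n$ in (3) are linearly independent. Indeed, their Gram determinant is a polynomial in $(v,D)$. It is not identically zero: since $q_i\ne0$, any injective linear image of $x,g_1,\dots,g_n$ arises from some $(v,D)$.

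The vectors $e_0,x,g_1,\dots,g_n$ are independent. Choose a linear map $\Lambda:Y\to\mathbb V$ with $\Lambda e_0=0$, $\Lambda x=v$ and $\Lambda g_i=k_i$. Then $\Lambda q_i=v_i$ and $\Lambda y=\Psi(D)v$. On $Z=Y\oplus\mathbb V\oplus\mathbb V$, for small $t>0$, consider the two copies of the run given by
$$O_1\xi=\big((I-t^2\Lambda^*\Lambda)^{1/2}\xi,\ t\Lambda\xi,\ 0\big),\qquad O_2\xi=\big((I-t^2\Lambda^*\Lambda)^{1/2}\xi,\ 0,\ t\Lambda\xi\big).$$

Condition (α) holds because $\Lambda$ is injective on the span of $x,g_1,\dots,g_n$.

Given $W|_Y$, the maps $WO_1$ and $WO_2$ are independent and identically distributed. By Jensen's inequality, the probability that both copies are accurate is at least the square of the probability that one is. This proves (β).

For (γ), start from
$$O_1f_jO_1^*+\nu(I-O_1O_1^*)\quad\text{on }Z\cap e_0^\perp.$$
This map is nonexpansive and $\frac\nu2$-strongly monotone, and it interpolates the first copy. For each $i$ with $j_i=j$, use Lemma 6(i) to make it equal, near $O_1\Pi q_i$, to
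$$\zeta\mapsto O_1g_i+(\nu I\oplus D_i\oplus D_i)(\zeta-O_1\Pi q_i).$$
Choose disjoint balls that leave the values at $0$ and $O_1\Pi x$ unchanged. Their outer and inner radii can be chosen independently of $t$.

For small $t$, the point $O_2\Pi q_i$ lies in the inner ball, and the affine map sends it to $O_2g_i$ because $D_iv_i=k_i$. The strict inequality in (γ) holds at $O_1\Pi x$ by (9), and hence at $O_2\Pi x$ for small $t$.

Fix such a $t$, apply (iii), and let $\varepsilon\to0$. Since $(O_1-O_2)\xi=t(0,\Lambda\xi,-\Lambda\xi)$, the monotonicity and Lipschitz bound of $\hat G$ give
$$\langle\Psi(D)v,v\rangle\ge0,\qquad\|\Psi(D)v\|\le2K\|v\|.$$

*Proof of (v).* Below, the constants in $O(\nu)$ depend only on $K$ and $s$. Apply (iii) to all $m$ runs, with $Z=Y$, $O=I$, $h_j=f_j$ and $\varepsilon=\nu$. Conditions (α)–(γ) hold by (ii).

Consider the $k$th run and its scheme $\Psi$. By (8), we have $g_i=D_i\Pi q_i$ for
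$$D_i=\omega J_{j_i}+\nu I+\frac{\langle\Pi q_i,\cdot\rangle}{\|\Pi q_i\|^2}\,p_{j_i}(\Pi q_i).$$
This operator is monotone, has norm at most $1$, and is within $\frac32\nu$ of $\omega J_{j_i}$. Since all $g_i$ are orthogonal to $e_0$, formula (10) gives $y^k=\mu e_0+\Psi(D)\Pi x^k$. Put
$$\bar y_k=\Psi(\omega J_{j_1},\dots,\omega J_{j_n})w_k\in\mathbb R^3.$$
By (iv), (11) and Lemma 8,
$$\hat Gx^k=\mu e_0+\bar y_k+O(\nu),\qquad\|\bar y_k\|\le2K,\qquad0\le\langle\bar y_k,w_k\rangle\le\kappa\mu.$$

The map $\hat G$ is monotone and vanishes at $(\kappa+2)e_0$. Therefore
$$0\le\langle\hat Gx^k,x^k-(\kappa+2)e_0\rangle=\langle\bar y_k,w_k\rangle-(\kappa+1)\mu+O(\nu)\le-\mu+O(\nu).$$
Thus $\mu=O(\nu)$, and for every $k$,
$$\hat Gx^k=\bar y_k+O(\nu),\qquad\langle\bar y_k,w_k\rangle=O(\nu).\tag{12}$$

By the hairy ball theorem [14], every continuous tangent field on the unit sphere of $\mathbb R^3$ has a zero. Hence there is a unit vector $w$ such that the $\mathbb R^3$-component of $\hat G(e_0+w)$ is a multiple of $w$. Choose $k$ with $\|w_k-w\|\le\nu$. By (12) and the Lipschitz bound, $\bar y_k$ is within $O(\nu)$ of a multiple of $w$, while $\langle\bar y_k,w\rangle=O(\nu)$.

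It follows that $\hat Gx^k=O(\nu)$. For small $\nu$, this contradicts $\|\hat Gx^k\|\ge\phi_0/3$. The claim and the theorem are proved. $\square$

The theorem also rules out a uniform nonexpansive substitute for (2) of any fixed length.

**Corollary 12.** *Let $H_1$ be infinite-dimensional and $L>1$. Consider the $L$-Lipschitzian pseudocontractions $S$ with a fixed point in $\mathbb B_R$. No procedure with a uniformly bounded number of evaluations turns each such $S$ into a nonexpansive map $U_S$ on $\mathbb B_R$ that fixes $\operatorname{Fix}(S)\cap\mathbb B_R$ and satisfies $\|x-U_Sx\|\ge\phi(\|x-Sx\|)$ at the other points, for one positive nondecreasing function $\phi$.*

*Proof.* Otherwise take $A=I$ and $U=(U_S+U_T)/2$. For $p\in\Gamma\cap\mathbb B_R$ and $x\in\mathbb B_R\setminus\Gamma$,
$$2R\|x-Ux\|\ge\langle x-Ux,x-p\rangle\ge\tfrac14\big(\|x-U_Sx\|^2+\|x-U_Tx\|^2\big)\ge\tfrac14\phi\big(\rho(x)/\sqrt2\big)^2.$$
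So $U$ is a reformulation of bounded cost, contrary to Theorem 11(A). $\square$

**Remark 13.** For $A=I$ in infinite dimension and $L\ge2$, Theorems 10 and 11 show that the optimal cost is $(LR/r)^2$, up to absolute constants, for $r\le\ell R/160$. The lower bound uses the uniformity of $K$ and $\phi$ in Definition 4. It does not cover compact $A$, and so it says nothing about a fixed finite dimension. We leave those cases open.
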